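# On the large-sample equivalence of parametric Bayes models and mixtures of Dirichlet processes

Claude

*Autonomous unpublished manuscript*

Let latent variables with distribution $P$ be observed through a kernel. Let $P$ be a Dirichlet process with parameter $MG_\theta$, where $\{G_\theta\}$ is a parametric family and $\theta$, $M$ have independent priors, and suppose that the parametric model is true. For regular identifiable models with an atomless latent distribution and a positive continuous kernel of finite $\chi^2$-information, it is shown that (i) the posterior contracts at rate $n^{-1/2}$, for the kernel parameters and all bounded linear functionals of $P$, if and only if the prior tail of $M$ is of dominated variation, and (ii) it agrees with the parametric posterior on that scale if and only if the tail is slowly varying. Regularly varying tails give an explicit Gaussian hierarchical limit. In normal deconvolution, a slowly varying tail gives the parametric posterior in the limit when $P$ is normal, and a consistent posterior whenever $P$ has finite variance. The usual gamma prior on $M$ gives at best a logarithmic rate in Kolmogorov distance, even when $P$ is normal.

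*Key words and phrases.* Mixture of Dirichlet processes, parametric Bayes model, concentration parameter, Bernstein–von Mises theorem, slow variation, deconvolution.

## 1. Introduction

Many parametric Bayes models have two stages. A parameter $\theta\in\Theta\subset R^d$ is drawn from a prior $\tau$, unobserved variables $U_1,\dots,U_n$ are drawn independently from $G_\theta$, and the statistician sees $X_i$ with density $k(\cdot|U_i)$. Random effects, deconvolution and empirical Bayes problems are of this kind. The form of $G_\theta$ is hard to check, so it is often replaced by a random distribution $P$ with

$$
\theta\sim\tau,\qquad M\sim\nu,\qquad P\mid\theta,M\sim\mathcal D(MG_\theta). \tag{1}
$$

Here $\theta$ and $M$ are independent and $\mathcal D$ is the Dirichlet process of Ferguson [7]. The prior of $P$ is thus a mixture of Dirichlet processes (MDP) in the sense of Antoniak [1]. Following Escobar and West [6], $\nu$ is usually a gamma distribution.

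Dalal and Hall [5] proved that every prior is a weak limit of MDP's, a property they called adequacy. For large nonrandom $M$ they obtained Bayes rules close to the parametric ones before any data are seen, and they noted that their results do not extend to posteriors without further conditions. Regazzini and Sazonov [16] made such approximations quantitative. The purpose of (1), however, is to protect against a false model at little cost when the model is true. That cost has to be measured on the scale $n^{-1/2}$ of the parametric posterior.

The existing large-sample theory addresses other questions. General contraction rates for $P$ are logarithmic when the kernel is normal (Nguyen [15]). When the true $P$ has finite support, Ascolani [2] obtains nearly parametric rates, and Ascolani, Lijoi, Rebaudo and Zanella [3] show that a prior on $M$ can make the number of clusters consistent. Franssen, Nguyen and van der Vaart [8] prove Bernstein–von Mises theorems for a kernel parameter, with the semiparametric variance. The closest work is that of Ghosal, Lember and van der Vaart [10] and McVinish, Rousseau and Mengersen [14]. They give conditions under which a true parametric model with positive prior probability is eventually selected. Under (1), an atomless parametric model has prior probability zero.

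In this paper we find exactly which priors $\nu$ recover the parametric model. Write $\bar\nu(m)=\nu\{M>m\}$. We assume that the true latent distribution is an atomless member of a regular family, that the mixture is identifiable, and that the kernel is positive, continuous and of finite $\chi^2$-information. The precise conditions are in Section 2. The results are as follows.

(i) The posterior has the parametric rate if and only if $\bar\nu>0$ and $\liminf_{m\to\infty}\bar\nu(2m)/\bar\nu(m)>0$ (Theorem 4). This excludes gamma, lognormal and bounded priors.

(ii) It merges with the parametric posterior on the scale $n^{-1/2}$ if and only if $\bar\nu>0$ and $\bar\nu(2m)/\bar\nu(m)\to1$ (Theorem 5). This also excludes Pareto and half-Cauchy priors. It holds for $\bar\nu(m)=1/\log(e+m)$.

(iii) If $\bar\nu$ is regularly varying with negative index, the posterior converges to that of a Gaussian model with variance component $n/M$ (Theorem 6).

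The main tool is an inequality, proved in Section 3, which limits how closely a Dirichlet prior or posterior can concentrate. Section 4 contains the limit theorems. Section 5 gives an approximation that is uniform in the sample size and treats the normal model.

## 2. Preliminaries

The latent space $\mathcal U$ and the sample space $\mathcal X$ are Polish, $\mu$ is a $\sigma$-finite measure on $\mathcal X$, $\Theta$ is open, and $\theta\mapsto G_\theta$ is measurable. The kernel may depend on a subvector $\beta$ of $\theta$, which is empty if the kernel is known. We assume that $k_\beta(x|u)$ is a jointly measurable, strictly positive $\mu$-density in $x$, continuous in $(\beta,u)$ for each $x$. Put

$$
f_{\beta,P}=\int k_\beta(\cdot|u)\,P(du),\qquad f_\theta=f_{\beta,G_\theta}.
$$

We write $Pg=\int g\,dP$ and $f\phi=\int\phi f\,d\mu$. The letters $C,c$ denote positive constants that may change from line to line.

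Fix $\theta_0\in\Theta$, with corresponding $\beta_0,G_0,f_0$. Unless stated otherwise the data are i.i.d. from $f_0$, with probability $\mathbb P_0$ and expectation $E_0$. Let $H=L^2(f_0\,d\mu)$, with norm $\|\cdot\|$, and let $H_0$ be its subspace of functions with mean zero. Put $\kappa_\beta(u)=k_\beta(\cdot|u)/f_0$ and $\kappa_0=\kappa_{\beta_0}$. Our conditions are the following.

**(A1) Regularity.** Near $\theta_0$, $\tau$ has a Lebesgue density which is continuous at $\theta_0$ with value $\tau_0>0$. The map $\theta\mapsto G_\theta$ is differentiable at $\theta_0$ in total variation, with derivative $\dot G$, and $G_0$ has no atoms. The map $\theta\mapsto f_\theta/f_0$ is differentiable at $\theta_0$ in $H$, and the $d$ components of its derivative $S$ are linearly independent.

**(A2) Finite information.** As $\theta\to\theta_0$,

$$
G_\theta\|\kappa_0\|^2\to G_0\|\kappa_0\|^2<\infty,\qquad G_\theta\|\kappa_\beta-\kappa_0\|^2\to0 .
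$$

There is a neighborhood of $\beta_0$ on which, for each $x$, $k_\beta(x|u)$ is bounded in $(\beta,u)$.

**(A3) Identifiability.** If $f_{\beta_j,P_j}\to f_0$ weakly, then $\beta_j\to\beta_0$ and $P_j\to G_0$ weakly. If $f_{\theta_j}\to f_0$ weakly, then $\theta_j\to\theta_0$.

The number $G_0\|\kappa_0\|^2-1$ is the $\chi^2$-information between $U_1$ and $X_1$.

We allow $\nu$ to be a probability on $(0,\infty]$, with $P=G_\theta$ when $M=\infty$. The parametric Bayes model is then the case $M\equiv\infty$. Let $\Pi_n$ be the posterior of $(\theta,M,P)$ under (1), and $\Pi_n^0$ the parametric posterior. Let $\Pr_n=E_0\Pi_n$ be the law of a draw from the posterior. The likelihood ratios are

$$
L_n=\prod_{i=1}^n\frac{f_{\beta,P}}{f_0}(X_i),\qquad L_n^0=\prod_{i=1}^n\frac{f_\theta}{f_0}(X_i).
$$

Both have mean one. For bounded measurable $g$, the local coordinates are

$$
h=\sqrt n(\theta-\theta_0),\qquad t=n/M,\qquad W=W(g)=\sqrt n(Pg-G_0g).
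$$

**DEFINITION.** The posterior has the *parametric rate* if, for every bounded measurable $g$, the laws of $(\sqrt n(\beta-\beta_0),W(g))$ under $\Pr_n$ are tight. It *merges* with the parametric posterior if, for every such $g$, the bounded Lipschitz distance between the laws of $W(g)$ under $\Pi_n$ and $\Pi_n^0$ tends to zero in probability.

An everywhere positive tail $\bar\nu$ is of *dominated variation* if $\liminf_{m\to\infty}\bar\nu(2m)/\bar\nu(m)>0$. Iteration then gives constants $C,b$ with

$$
\bar\nu(m/x)\le Cx^b\,\bar\nu(m)\qquad(m>0,\ x\ge1). \tag{2}
$$

It is *regularly varying* with index $-a$ if $\bar\nu(xm)/\bar\nu(m)\to x^{-a}$ for every $x>0$, and *slowly varying* if this holds with $a=0$.

Recall that a $\mathcal D(MG)$ process is $P=\Gamma/\Gamma(\mathcal U)$, where $\Gamma$ is a gamma process with shape $MG$ and $\Gamma(\mathcal U)$ is independent of $P$. For bounded $g$ with $\inf g>-1$,

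$$
Ee^{-\Gamma g}=\exp\{-M\,G\log(1+g)\}. \tag{3}
$$

If $\xi$ takes values in a separable Hilbert space and $G\|\xi\|^2<\infty$, the variance formula for Dirichlet means gives

$$
E\|P\xi-G\xi\|^2\le G\|\xi\|^2/(M+1). \tag{4}
$$

Given a bounded $g:\mathcal U\to R^r$ and $y\in R^r$, define the tilted measure $P^y=e^{y\cdot g}P/Pe^{y\cdot g}$. Part (a) of the next lemma is the known quasi-invariance of the Dirichlet process (Handa [12]; Tsilevich, Vershik and Yor [18]).

**LEMMA 1.** *Let $P\sim\mathcal D(MG)$, $0<M<\infty$, and let $g:\mathcal U\to R^r$ be measurable with $|g|\le1$.*

(a) *For measurable $\Phi\ge0$, $E\Phi(P)=E[\Phi(P^y)w_y(P)]$, where $w_y(P)=e^{My\cdot Gg}(Pe^{y\cdot g})^{-M}$.*

(b) *For $x>0$, the probability that $|Pg-Gg|\ge x$ is at most $2r\exp\{-Mx^2/(25r)\}$.*

PROOF. Comparing Laplace functionals by (3), we see that the law of $e^{-y\cdot g}\Gamma$ has density $\exp\{My\cdot Gg-\Gamma(e^{y\cdot g}-1)\}$ relative to that of $\Gamma$. Integrating out $\Gamma(\mathcal U)$ shows that the law of $P^{-y}$ has density $w_y$ relative to that of $P$. This is (a).

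For (b) it suffices to bound one tail when $r=1$ and $x\le2$. Put $g'=g-Gg-x$, so that $|g'|\le4$, $Gg'=-x$ and $Gg'^2\le5$. Since $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$, the probability that $\Gamma g'\ge0$ is at most

$$
Ee^{x\Gamma g'/16}\le\exp\{M(-x^2/16+5x^2/256)\}\le e^{-Mx^2/25}.\qquad\square
$$

Let $\mathbb G$ be the $G_0$-Brownian bridge. Thus $\mathbb G\xi$ is centered Gaussian, with the covariance of $\xi$ under $G_0$.

**LEMMA 2.** *Assume* (A1) *and* (A2). *Let $\theta\to\theta_0$ and $M\to\infty$ along a sequence, and let $P\sim\mathcal D(MG_\theta)$. For bounded measurable $g:\mathcal U\to R^r$, the vector $\sqrt M(P-G_\theta)(\kappa_\beta,g)$ converges in law in $H\times R^r$ to $\mathbb G(\kappa_0,g)$.*

PROOF. By (4) and (A2) we may replace $\kappa_\beta$ by $\kappa_0$. For a simple function $\xi$ in place of $(\kappa_0,g)$, the assertion is the central limit theorem for Dirichlet distributions. Convergence of $G_\theta$ in total variation and convergence of $G_\theta\|\kappa_0\|^2$ make $\|\kappa_0\|^2$ uniformly integrable along the sequence. Hence $G_\theta\|(\kappa_0,g)-\xi\|^2\to G_0\|(\kappa_0,g)-\xi\|^2$. This limit can be made arbitrarily small, and (4) completes the proof. $\square$

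## 3. Some bounds on the concentration of MDP's

We first show that a Dirichlet process, possibly reweighted by a likelihood $\ell$, cannot put much mass where $Pg$ is nearly constant. The reason is that such a set has many almost disjoint tilts of comparable mass.

**THEOREM 1.** *Let $0<M<\infty$ and let $Q=\ell\cdot\mathcal D(MG)$ be a probability measure. Let $g:\mathcal U\to R^r$ be measurable with $|g|\le1$, and let $z\in R^r$, $\varepsilon,v>0$ and $0<\rho\le1$. Suppose that every $P$ in a Borel set $F$ satisfies $|Pg-z|\le\varepsilon$, $\operatorname{Cov}_Pg\ge vI$, and*

$$
\ell(P^y)\,\ell(P^{-y})\ge e^{M|y|^2-2}\,\ell(P)^2\qquad(|y|\le\rho). \tag{5}
$$

*Then $Q(F)\le e\,\{2e^4\varepsilon/(v\rho)\}^r$.*

PROOF. Let $F_y=\{P^y:P\in F\}$. By Lemma 1(a),

$$
Q(F_y)=\int_F\ell(P^y)\,w_y(P)\,\mathcal D(MG)(dP).
$$

The Hessian of $\log Pe^{y\cdot g}$ is $\operatorname{Cov}_{P^y}g\le I$, so $w_yw_{-y}\ge e^{-M|y|^2}$. By (5) and the arithmetic–geometric mean inequality, $Q(F_y)+Q(F_{-y})\ge2e^{-1}Q(F)$ for $|y|\le\rho$. Writing $V_r$ for the volume of the unit ball, we obtain

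$$
\int_{|y|\le\rho}Q(F_y)\,dy\ge e^{-1}V_r\,\rho^r\,Q(F). \tag{6}
$$

Now suppose that $F_y$ and $F_{y'}$ share a point, with $|y|,|y'|\le\rho$. Then $P$ and $P^{y-y'}$ both lie in $F$ for some $P$. For $0\le s\le1$ the density of $P^{s(y-y')}$ relative to $P$ is at least $e^{-4}$, so the covariance of $g$ under this measure is at least $e^{-4}vI$. Integration in $s$ gives

$$
e^{-4}v\,|y-y'|^2\le(y-y')\cdot(P^{y-y'}g-Pg)\le2\varepsilon\,|y-y'|.
$$

Thus the values of $y$ for which $F_y$ contains a given point lie in a ball of radius $2e^4\varepsilon/v$. By Fubini's theorem the left side of (6) is at most $V_r(2e^4\varepsilon/v)^r$. $\square$

The next theorem bounds the marginal likelihood of $(\theta,M)$ over the whole parameter space. Put

$$
R_n=1+\min(|h|,\sqrt n)+\min(t,n).
$$

**THEOREM 2.** *Assume* (A1) *and* (A3). *For all $s,\varepsilon>0$ there are events $A_n$ with $\mathbb P_0(A_n)\ge1-\varepsilon$, and a constant $C$, such that*

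$$
E_0\,1_{A_n}\!\int L_n\,d\mathcal D(MG_\theta)\le CR_n^{-s}\qquad(n\ge1,\ \theta\in\Theta,\ 0<M\le\infty). \tag{7}
$$

PROOF. Fix an integer $r\ge2s$. We first choose test functions.

The functions $u\mapsto\int\phi\,k_{\beta_0}(\cdot|u)\,d\mu$, with $\phi$ bounded and continuous, include the constants and span an infinite-dimensional subspace of $L^2(G_0)$. Otherwise, since $G_0$ is atomless, some nonzero $w$ with $|w|\le1$ would be orthogonal to all of them. Then $P=(1+w)G_0$ would satisfy $f_{\beta_0,P}=f_0$, contrary to (A3). We can therefore choose $\phi_1,\dots,\phi_r$ so that

$$
g_\beta(u)=\int(\phi_1,\dots,\phi_r)\,k_\beta(\cdot|u)\,d\mu
$$

has nonsingular covariance under $G_0$ when $\beta=\beta_0$. By Scheffé's lemma $g_\beta(u)$ is jointly continuous, so $\operatorname{Cov}_Pg_\beta$ is continuous in $(\beta,P)$.

Adjoin finitely many bounded continuous functions whose matrix of inner products with $S$ has rank $d$. Then adjoin finitely many more, which define a sufficiently small weak neighborhood of $f_0$. After rescaling, (A1) and (A3) give a vector $\phi$ with $|\phi|\le1$ and constants $c,\eta,v>0$ such that

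$$
|f_\theta\phi-f_0\phi|\ge c\min(|\theta-\theta_0|,1)\quad\text{for all }\theta, \tag{8}
$$

$$
\operatorname{Cov}_Pg_\beta\ge vI\quad\text{whenever}\quad\Delta:=|f_{\beta,P}\phi-f_0\phi|\le\eta. \tag{9}
$$

Let $A_n=\{|n^{-1}\sum\phi(X_i)-f_0\phi|\le(\varepsilon n)^{-1/2}\}$. Chebyshev's inequality gives $\mathbb P_0(A_n)\ge1-\varepsilon$. The number $E_01_{A_n}L_n$ is the probability of $A_n$ under $f_{\beta,P}$, and by Hoeffding's inequality it is at most $Ce^{-cn\Delta^2}$. It remains to bound

$$
a_n=\int e^{-cn\Delta^2}\,d\mathcal D(MG_\theta).
$$

Put $t_*=\min(\max(t,1),n)$ and $h_*=\min(|h|,\sqrt n)$.

For $M\le n$ apply Theorem 1 with $\ell=1$, $g=g_\beta$ and $\rho=\max(M,1)^{-1/2}$. By (9), the set $\{\Delta\le x\}$ has probability at most $C\{x^2\max(M,1)\}^{r/2}$ for $x\le\eta$. Integrating in $x$, and using $e^{-cn\eta^2}\le Cn^{-r/2}$, we get

$$
a_n\le Ct_*^{-r/2}. \tag{10}
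$$

For $M>n$ this is trivial, since $t_*=1$.

Next let $x=|f_\theta\phi-f_0\phi|\le2$. By Lemma 1(b), $\Delta\ge x/2$ outside a set of probability $Ce^{-cMx^2}$. When $M=\infty$ we have $\Delta=x$. Since $n/t_*=\min(\max(M,1),n)$, it follows from (8) that

$$
a_n\le C\exp(-ch_*^2/t_*). \tag{11}
$$

Use (10) if $t_*\ge h_*$ and (11) otherwise. As $R_n\le3\max(t_*,h_*)$, both cases give (7). $\square$

## 4. The large-sample adequacy of mixtures of Dirichlet processes

Conditions (A1)–(A3) are assumed throughout this section. We begin with a limit theorem in which the prior of $M$ may depend on $n$, and $n$ may run through a subsequence.

Let $\nu_n$ be finite measures on $(0,\infty]$. Suppose that their images under $t=n/M$ converge vaguely on $[0,\infty)$ to a nonzero measure $\lambda$, and that for some $C,b$,

$$
\nu_n\{\min(t,n)\le x\}\le Cx^b\qquad(x\ge1). \tag{12}
$$

Define the rescaled prior

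$$
\Xi_n(d\theta,dM,dP)=\tau_0^{-1}n^{d/2}\,\tau(d\theta)\,\nu_n(dM)\,\mathcal D(MG_\theta)(dP).
$$

Let $Z$ be a jointly measurable version of the isonormal Gaussian process on $H_0$, independent of $\mathbb G$. Put $L(\delta)=\exp\{Z(\delta)-\frac12\|\delta\|^2\}$. For a bounded measurable, possibly vector-valued $g$, define

$$
J(\psi)=\iint E_{\mathbb G}\Big[\psi\big(h,t,\,h\cdot\dot Gg+\sqrt t\,\mathbb Gg\big)\,L\big(h\cdot S+\sqrt t\,\mathbb G\kappa_0\big)\Big]\,dh\,\lambda(dt).
$$

The expectation is over $\mathbb G$ only, so $J(\psi)$ is a function of $Z$.

**THEOREM 3.** *Under these conditions $0<J(1)<\infty$ a.s., and for every bounded continuous $\psi$,*

$$
\int\psi(h,t,W)\,L_n\,d\Xi_n\to J(\psi)\quad\text{in law}.
$$

*The convergence is joint for finitely many functions $\psi$ and sequences $(\nu_n)$.*

PROOF. *The tails.* By (A1) and (12), $\Xi_n\{R_n\le x\}\le Cx^{d+b}$ for $x\ge1$. By (A1) and (4),

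$$
\int|W|^2\,d\mathcal D(MG_\theta)\le CR_n^2. \tag{13}
$$

Take $s=2(d+b+2)$ in Theorem 2. The Cauchy–Schwarz inequality, the bound $E_01_{A_n}L_n\le1$, and summation over dyadic ranges of $R_n$ give

$$
E_0\,1_{A_n}\!\int_{R_n>x}(1+|W|)\,L_n\,d\Xi_n\le C\int_{R_n>x}R_n^{1-s/2}\,d\Xi_n\le C/x .
$$

Since $\varepsilon$ in Theorem 2 is arbitrary, for each $\eta>0$,

$$
\lim_{x\to\infty}\ \limsup_n\ \mathbb P_0\Big\{\int_{R_n>x}(1+|W|)\,L_n\,d\Xi_n>\eta\Big\}=0. \tag{14}
$$

*The prior on compact sets.* Let $\chi_x(h,t)$ be continuous functions with compact support and values in $[0,1]$, increasing in $x$ and equal to one on $\{|h|\le x,\ t\le x\}$. For $n>x^2$ we have $1-\chi_x\le1\{R_n>x\}$. Put

$$
\delta=\sqrt n\,(f_{\beta,P}/f_0-1)=\sqrt n\,(f_\theta/f_0-1)+\sqrt n\,(P-G_\theta)\kappa_\beta .
$$

For $\theta$ near $\theta_0$ this belongs to $H_0$ almost surely. Suppose $(h_n,t_n)\to(h,t)$. By (A1) and Lemma 2, the conditional law of $(\delta,W)$ given $(h_n,t_n)$ converges to the law of

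$$
\big(h\cdot S+\sqrt t\,\mathbb G\kappa_0,\ \ h\cdot\dot Gg+\sqrt t\,\mathbb Gg\big).
$$

Hence conditional expectations of bounded continuous functions converge uniformly on compact sets of $(h,t)$. It follows that the image of $\chi_x\Xi_n$ under $(h,t,\delta,W)$ converges weakly to the corresponding finite measure built from $\chi_x\,dh\,\lambda(dt)$.

*The likelihood.* We have $L_n=L_n(\delta):=\prod_i(1+\delta(X_i)/\sqrt n)$. For finitely many fixed $\delta_j\in H_0$, the variables $L_n(\delta_j)$ converge jointly in law to $L(\delta_j)$. This follows by expanding the logarithm, since $\max_i|\delta_j(X_i)|/\sqrt n\to0$ in probability. Moreover $E_0L_n(\delta)L_n(\delta')=(1+\langle\delta,\delta'\rangle/n)^n$, so

$$
E_0\{L_n(\delta)-L_n(\delta')\}^2\le2Ke^{K^2}\|\delta-\delta'\|\qquad(\|\delta\|,\|\delta'\|\le K). \tag{15}
$$

The same bound holds for $L$.

Choose $K$ large. Then choose finitely many disjoint subsets of $\{\|\delta\|\le K\}$, each of small diameter and a continuity set for the limiting law of $\delta$, which together carry all but a small part of that law. Omitting the remaining values of $\delta$ changes $\int\chi_x\psi L_n\,d\Xi_n$ by a small amount in mean, because $L_n\ge0$ and $E_0L_n=1$. By (15), so does replacing $\delta$ in $L_n(\delta)$ by a fixed point of each subset. The resulting finite sum converges in law, and the same two approximations apply to the limit. Therefore $\int\chi_x\psi L_n\,d\Xi_n\to J(\chi_x\psi)$ in law, jointly as asserted.

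*Conclusion.* By (14), the variables $\int L_n\,d\Xi_n$ are tight. Hence the family $J(\chi_x)$ is tight, and monotone convergence gives $J(1)<\infty$. Also $J(1)>0$, since $\lambda\ne0$. Let $x\to\infty$ and use (14) once more. $\square$

**COROLLARY 1.** *Fix $x<\infty$, and let $I_n,I_n'\subset[n/x,\infty]$ have positive $\nu$-measure. Then the posterior odds of $\{M\in I_n\}$ against $\{M\in I_n'\}$, divided by the prior odds, are bounded away from $0$ and $\infty$ in probability.*

PROOF. Apply Theorem 3 to $\nu(\cdot|I_n)$ and $\nu(\cdot|I_n')$, along subsequences on which both laws of $t$ converge. $\square$

When $\lambda$ is the unit mass at zero there is a stronger conclusion. For bounded measurable $g$ define

$$
\begin{aligned}
d_n(g)={}&\|\Pi_n(\theta\in\cdot)-\Pi_n^0(\theta\in\cdot)\|_{TV}+\int\min\big(1,\sqrt n\,|Pg-G_\theta g|\big)\,d\Pi_n\\
&+\min\Big(1,\ \sqrt n\,\Big|\int Pg\,d\Pi_n-\int G_\theta g\,d\Pi_n^0\Big|\Big).
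\end{aligned}
$$

The last term compares the two Bayes rules for squared error loss.

**LEMMA 3.** *In the setting of Theorem 3, let $\lambda$ be the unit mass at $0$, and compute $\Pi_n$ from the prior proportional to $\Xi_n$. Then $d_n(g)\to0$ in probability.*

PROOF. Put $L_n'=1\{t\le1\}L_n^0$. We claim that

$$
\int(1+|W|)\,|L_n-L_n'|\,d\Xi_n\to0\quad\text{in probability}. \tag{16}
$$

The case $M=\infty$ of Theorem 2 gives $E_01_{A_n}L_n'\le CR_n^{-s}$, so (14) also holds for $L_n'$. We may therefore restrict the integral to $\{R_n\le x\}$.

On this set $\int(1+|W|)^2d\Xi_n$ is bounded, and $t\to0$ in $\Xi_n$-measure. By (4), $\|\sqrt n(P-G_\theta)\kappa_\beta\|^2$ has conditional mean at most $Ct$, while $\sqrt n(f_\theta/f_0-1)$ is bounded in $H$. It follows from (15) that $E_0|L_n-L_n'|$, which is at most $2$, tends to zero in $\Xi_n$-measure. The Cauchy–Schwarz inequality now gives (16).

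By Theorem 3, $\int L_n\,d\Xi_n$ is bounded away from zero in probability. By (13) and (14), $\int|W|L_n\,d\Xi_n$ is tight. Let $\Pi_n'$ be the normalization of $L_n'\Xi_n$. Then (16) shows that $\|\Pi_n-\Pi_n'\|_{TV}$, and the difference between the two means of $W$, tend to zero in probability.

Under $\Pi_n'$, the parameter $\theta$ has exactly the parametric posterior, $M$ independently has the law $\nu_n$ conditioned on $\{t\le1\}$, and $P\sim\mathcal D(MG_\theta)$. So $\int Pg\,d\Pi_n'=\int G_\theta g\,d\Pi_n^0$, and

$$
\int n\,|Pg-G_\theta g|^2\,d\Pi_n'\le C\int t\,d\Pi_n'\to0.\qquad\square
$$

We now come to the two characterizations. The prior $\nu$ is fixed and arbitrary.

**THEOREM 4.** *Under* (A1)–(A3), *the posterior has the parametric rate if and only if $\bar\nu$ is positive and of dominated variation.*

PROOF. *Sufficiency.* Put $\nu_n=\nu/\bar\nu(n)$. Then (12) follows from (2): for $x<n$ the relevant set lies in $\{M>n/(2x)\}$, and for $x\ge n$ we have $1\le\bar\nu(n/x)/\bar\nu(1)$. Also $\nu_n\{t<1\}=1$. Every subsequence therefore has a further subsequence to which Theorem 3 applies. Along it $\Pr_n\psi(h,t,W)\to E[J(\psi)/J(1)]$ for all bounded continuous $\psi$. Thus the laws of $(h,t,W)$ are relatively compact, and hence tight.

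*Necessity.* Suppose that the posterior has the parametric rate. Then $(\beta,P)\to(\beta_0,G_0)$ in $\Pr_n$-probability. We shall show that

$$
\lim_{a\downarrow0}\ \limsup_n\ \Pr\nolimits_n\{M\le an\}=0. \tag{17}
$$

First, the rate is uniform in $g$. Fix $\eta>0$. The sets

$$
\{g\in C_b(\mathcal U):\ \sup\nolimits_n\Pr\nolimits_n(|W(g)|>K)\le\eta\},\qquad K=1,2,\dots,
$$

are closed by Fatou's lemma, and they cover $C_b(\mathcal U)$. By Baire's theorem one of them contains a ball. By linearity there is $K$ such that

$$
\Pr\nolimits_n\{|W(g)|>K\}\le2\eta\quad\text{for all }n\text{ and all continuous }g\text{ with }|g|\le1. \tag{18}
$$

Next fix $a>0$. We find a direction about which the data say little. Since $G_0$ is atomless, $L^2(G_0)$ contains an orthonormal sequence $g_j$ with mean zero and values $\pm1$. Under the true model $E(g_j(U)|X)=G_0(g_j\kappa_0)(X)$, and Bessel's inequality gives $\sum_j\|G_0(g_j\kappa_0)\|^2\le G_0\|\kappa_0\|^2<\infty$. Approximating $g_j$ in $L^2(G_0)$ for a large $j$, we obtain a continuous $g$ with

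$$
|g|\le1,\qquad \operatorname{Var}g(U)>\tfrac12,\qquad \operatorname{Var}g(U)-E\operatorname{Var}(g(U)|X)<a .
$$

Let $V_{\beta,P}(x)$ be the variance of $g$ under the probability proportional to $k_\beta(x|u)P(du)$. For each $x$ it is continuous in $(\beta,P)$ when $\beta$ is near $\beta_0$. Its infimum over a small open neighborhood $N$ of $(\beta_0,G_0)$ is therefore measurable in $x$, and increases to $V_{\beta_0,G_0}(x)$ as $N$ shrinks. Apply the law of large numbers to this infimum. We find a neighborhood $N$ on which $\operatorname{Var}_Pg\ge\frac12$ and such that, with probability tending to one,

$$
\sum_iV_{\beta,P}(X_i)-n\operatorname{Var}_Pg\ge-2an\quad\text{for all }(\beta,P)\in N. \tag{19}
$$

Given $(\theta,M)$ and the data, the posterior of $P$ is $\ell\cdot\mathcal D(MG_\theta)$, with $\ell(P)$ proportional to $\prod_if_{\beta,P}(X_i)$. Differentiation gives

$$
\frac{d^2}{dy^2}\log\ell(P^y)=\sum_iV_{\beta,P^y}(X_i)-n\operatorname{Var}_{P^y}g. \tag{20}
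$$

Put $\rho=(2an)^{-1/2}$. For $|y|\le\rho$, tilting changes each of these variances by $O(\rho)$, uniformly. So for large $n$, on the event (19), the expression (20) is at least $-3an$ whenever $(\beta,P)\in N$. If $M\le an$, condition (5) follows, because $4an\rho^2=2$. Apply Theorem 1 with $r=1$ and $\varepsilon=K/\sqrt n$, and integrate over $(\theta,M)$. On the event (19) this gives

$$
\Pi_n\{M\le an,\ (\beta,P)\in N,\ |W(g)|\le K\}\le CK\sqrt a,
$$

with an absolute constant $C$. By (18), $\limsup_n\Pr_n\{M\le an\}\le CK\sqrt a+2\eta$. Since $K$ does not depend on $a$, (17) follows.

By (17), $\bar\nu$ is everywhere positive. Suppose that $\bar\nu(2m_j)/\bar\nu(m_j)\to0$ for some $m_j\to\infty$. Fix $a>0$ and take $n_j=\lceil2m_j/a\rceil$. By Corollary 1, the posterior odds of $(2m_j,\infty]$ against $(m_j,2m_j]$ at sample size $n_j$ tend to zero in probability. Thus $\Pr_{n_j}\{M\le an_j\}\to1$. As $a$ is arbitrary, this contradicts (17). $\square$

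**THEOREM 5.** *Under* (A1)–(A3), *the following are equivalent.*

(a) *$\bar\nu$ is positive and slowly varying.*

(b) *$d_n(g)\to0$ in probability for every bounded measurable $g$.*

(c) *The posterior merges with the parametric posterior.*

PROOF. Under (a), the measures $\nu_n=\nu/\bar\nu(n)$ satisfy (12), and $\nu_n\{t<x\}=\bar\nu(n/x)/\bar\nu(n)\to1$ for every $x>0$. Lemma 3 gives (b). The first two terms of $d_n(g)$ show that (b) implies (c).

Assume (c). Since $G_0$ is atomless, there is a continuous $g$ with $|g|\le1$, $\dot Gg=0$ and $\operatorname{Var}_{G_0}g=2v>0$. Under the parametric posterior $h$ is tight, by Theorem 3 with $M\equiv\infty$. So under that posterior $W(g)\to0$ and $W(g^2)$ is tight. By (c), for every $\varepsilon>0$,

$$
\Pr\nolimits_n\{|W(g)|\le\varepsilon,\ \operatorname{Var}_Pg\ge v\}\to1 .
$$

The expression (20) is always at least $-n$. Hence (5) holds with $\rho=(2n)^{-1/2}$ whenever $M\le2n$, and Theorem 1 gives

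$$
\Pi_n\{M\le2n,\ |W(g)|\le\varepsilon,\ \operatorname{Var}_Pg\ge v\}\le C\varepsilon/v .
$$

It follows that $\Pr_n\{M\le2n\}\to0$. In particular $\bar\nu$ is everywhere positive. Corollary 1, applied to $(n,2n]$ and $(2n,\infty]$, now forces $\nu(n,2n]/\bar\nu(2n)\to0$. Thus $\bar\nu(2n)/\bar\nu(n)\to1$ along the integers. Since $\bar\nu$ is monotone, it is slowly varying. $\square$

The last theorem of this section describes the intermediate case, and allows the truth to lie at distance $n^{-1/2}$ from the model. Project $\mathbb G\kappa_0$ onto the orthogonal complement of the components of $S$. Let $\gamma_j>0$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of the covariance of this projection. Let $B_n$ be the Bayes factor of (1) against the parametric model.

**THEOREM 6.** *Assume* (A1)–(A3), *and let $\bar\nu$ be regularly varying with index $-a<0$. Let the data have density $f_0(1+\delta_n/\sqrt n)$, where $\delta_n\to\delta_*$ in $H_0$. Define $J$ with $\lambda(dt)=at^{a-1}dt$, and with $Y=Z+\langle\delta_*,\cdot\rangle$ in place of $Z$. Then for every bounded continuous $\psi$,*

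$$
\int\psi(h,t,W)\,d\Pi_n\to J(\psi)/J(1)\quad\text{in law}.
$$

*The limiting posterior density of $t=n/M$ is proportional to $t^{a-1}B(t)$, where*

$$
B(t)=\prod_j(1+t\gamma_j)^{-1/2}\exp\Big\{\frac{t\gamma_j\,Y(e_j)^2}{2(1+t\gamma_j)}\Big\},
$$

*and $B_n/\bar\nu(n)\to a\int_0^\infty t^{a-1}B(t)\,dt$ in law.*

PROOF. For $\nu_n=\nu/\bar\nu(n)$ we have (12) and $\nu_n\{t<x\}\to x^a$. Apply Theorem 3 jointly to this sequence and to $M\equiv\infty$. By its proof, the convergence is also joint with $L_n(\delta_n)\to L(\delta_*)$. Le Cam's third lemma ([19], Chapter 6) transfers the limit to the stated data. Weighting by $L(\delta_*)$ turns $Z$ into $Y$.

It remains to compute. Write $\mathbb G\kappa_0=\xi\cdot S+\sum_j\sqrt{\gamma_j}\,\zeta_je_j$, where the $\zeta_j$ are independent standard normal variables. The function $L$ factors over orthogonal summands. Integration in $h$ removes the shift $\sqrt t\,\xi$ and leaves the factor $\int L(h\cdot S)\,dh$, which is $J(1)$ for the parametric model. Integration in the $\zeta_j$ gives $B(t)$. $\square$

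## 5. Interpretation and applications

The limit in Theorem 6 is the posterior in a Gaussian linear model with fixed effect $h\cdot S$, random effect $\sqrt t\,\mathbb G\kappa_0$ and white noise errors. The function $B(t)$ is the usual restricted likelihood ratio for a variance component (cf. Crainiceanu and Ruppert [4]).

This explains the two thresholds. The data penalize small values of $M/n$ faster than any power, so a polynomial tail is enough to keep $M$ at least of order $n$. But the data only weakly distinguish $M=n$ from $M=\infty$. The prior must itself make $M/n$ large, given that it exceeds one, and that is slow variation.

We can now extend the approximation of Bayes rules in [5] from the no-sample problem to all sample sizes at once, on the scale $n^{-1/2}$.

**COROLLARY 2.** *Assume* (A1)–(A3) *at $\theta_0$, and let $\bar\nu$ be positive and slowly varying. In* (1) *replace $\nu$ by $\nu(\cdot\,|M>m)$. Then for every bounded measurable $g$,*

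$$
\lim_{m\to\infty}\ \sup_{n\ge1}\ E_0\,d_n(g)=0 .
$$

PROOF. Since $d_n(g)$ is bounded, it suffices to prove convergence in probability along sequences $(m,n)$ in which $m\to\infty$ and either $n\uparrow\infty$ or $n$ is constant.

In the first case put $n'=\max(m,n)$ and $\nu_n=\nu(\cdot\cap(m,\infty])/\bar\nu(n')$. For $m,x\ge1$, the set $\{M>m,\ \min(t,n)\le x\}$ lies in $\{M>n'/(2x)\}$, so (2) gives (12). Also $\nu_n\{t<x\}=\bar\nu(\max(m,n/x))/\bar\nu(n')\to1$ for every $x>0$. Lemma 3 applies.

In the second case, (4) and truncation show that $f_{\beta,P}(x)\to f_\theta(x)$ in mean as $M\to\infty$, for each $\theta$ and almost every $x$. The mean error is at most $2f_\theta(x)$, and $E_0|L_n-L_n^0|\le n\int|f_{\beta,P}-f_\theta|\,d\mu$. By dominated convergence, the prior integral of $|L_n-L_n^0|$ tends to zero in mean. The prior integral of $L_n^0$ is positive and does not depend on $m$. Together with (4), this gives $d_n(g)\to0$. $\square$

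As an example, let each observation consist of $p$ replicates $U+\sigma\epsilon_1,\dots,U+\sigma\epsilon_p$ with standard normal errors, and let $G_\theta=N(\xi,v)$. If $p\ge2$, $\sigma$ may be unknown, and it then plays the part of $\beta$. Let $\tau$ have a positive continuous density.

Condition (A1) is elementary. For (A3), differences of replicates identify $\sigma$, and the continuity theorem for characteristic functions does the rest. For (A2), each quantity $G_\theta\langle\kappa_\beta,\kappa_{\beta'}\rangle$ is a Gaussian integral. At the true parameter it equals $1+pv_0/\sigma_0^2<\infty$, so it is finite and continuous nearby. Theorems 4–6 therefore hold at every $\theta_0$. For $p=1$, Mehler's formula gives $\gamma_j=\{v_0/(v_0+\sigma^2)\}^j$, $j\ge3$.

The next result shows how much the choice of $\nu$ matters in this example. Let $d_K$ be the Kolmogorov distance.

**THEOREM 7.** *In this example let $p=1$, with $\sigma$ known, and let the $U_i$ have distribution $P_*$.*

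(a) *If $\nu\{M<\infty\}>0$ and $P_*$ has finite variance, then the posterior probability of each weak neighborhood of $P_*$ tends to one almost surely.*

(b) *If $P_*=G_0$ and $\bar\nu$ is positive and of dominated variation, then $\sqrt n\,d_K(P,G_0)$ is tight under $\Pr_n$.*

(c) *If $P_*=G_0$ and $\bar\nu(m)\le Ce^{-cm}$, then $\Pr_n\{d_K(P,G_0)\le\varepsilon_n\}\to0$ for every positive sequence $\varepsilon_n=o((\log n)^{-2})$.*

PROOF. We write $f_P$ for the mixture density.

(a) On a weak neighborhood of $P_*$ we have $|\log f_P(x)|\le C(1+x^2)$, and $f_P\to f_{P_*}$ pointwise as $P\to P_*$. By dominated convergence, every Kullback–Leibler neighborhood of $f_{P_*}$ contains $f_P$ for all $P$ in some weak neighborhood of $P_*$. This has positive prior probability, because $\mathcal D(MG_\theta)$ has full weak support ([5], Section 3). Schwartz's theorem [17] then says that the posterior probability of every weak neighborhood of $f_{P_*}$ tends to one a.s. Finally, $f_P\to f_{P_*}$ weakly implies $P\to P_*$ weakly.

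(b) Let $F$ be the distribution function of a Dirichlet process with mass $M$ and uniform base measure on $[0,1]$. Then $(F(s)-s)/(1-s)$ is a martingale. Doob's inequality on $[0,\frac12]$, symmetry and a quantile transformation give

$$
\int d_K(P,G_\theta)^2\,d\mathcal D(MG_\theta)\le8/(M+1).
$$

Take $\nu_n=\nu/\bar\nu(n)$. For fixed $x$ it follows that $\Xi_n\{R_n\le x,\ \sqrt n\,d_K(P,G_0)>K\}\le C/K^2$. The assertion now follows from $E_0L_n=1$, from (14), and from the fact that $\int L_n\,d\Xi_n$ is bounded away from zero in probability.

(c) We first bound the prior probability. If $d_K(P,G_0)\le\varepsilon\le\frac18$, every atom of $P$ has mass at most $2\varepsilon$. The first $j=\lfloor1/(4\varepsilon)\rfloor$ stick-breaking fractions of $P$ are then all at most $4\varepsilon$. They are independent Beta$(1,M)$ variables, so this has probability at most $(8M\varepsilon)^j$. Hence the prior probability of $\{d_K(P,G_0)\le\varepsilon\}$ is at most

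$$
\bar\nu(1/(16\varepsilon))+2^{-j}\le Ce^{-c/\varepsilon}.
$$

Since $E_0L_n=1$, it suffices to show that the prior integral of $L_n$ is at least $e^{-C(\log n)^2}$ with probability tending to one. We use the moment matching argument of Ghosal and van der Vaart [11].

With probability tending to one, all $|X_i|\le C_1\sqrt{\log n}$. On this range $f_0\ge n^{-C_2}$. Put $\eta=n^{-C_2-2}$, and choose an interval $I$ of length $O(\sqrt{\log n})$ which contains this range and has $G_0(I)\ge1-\eta$. By Taylor's theorem the normal kernel is within $\eta$, on $I\times I$, of a polynomial of degree $N=O(\log n)$. By Carathéodory's theorem, some probability on at most $N+1$ points of $I$ has the same first $N$ moments as $G_0(\cdot|I)$.

Take a grid of mesh $\eta$. Let $I_l$ be the cells containing these points, and $w_l$ their weights. Suppose that the gamma process satisfies

$$
\Gamma(I_l)\in[w_l+\eta,\ w_l+2\eta]\ \text{ for all }l,\qquad\Gamma\Big(R\setminus\bigcup\nolimits_lI_l\Big)\le\eta .
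$$

Then $|f_P-f_0|\le CN\eta$ on $I$, so $L_n\ge(1-1/n)^n\ge\frac14$ for large $n$.

Restrict $(\theta,M)$ to a compact subset of $\Theta\times(0,\infty)$ with positive prior probability. The shape parameters $MG_\theta(I_l)$ then lie between $n^{-C}$ and $C$. So each of the at most $N+2$ independent events above has probability at least $n^{-C'}$. Their intersection has probability at least $e^{-C(\log n)^2}$. $\square$

For $\bar\nu(m)=1/\log(e+m)$, Theorems 5 and 7(a) give a single mixture of Dirichlet processes with both of the properties sought in (1). Its posterior is consistent at every latent distribution of finite variance, and it is asymptotically the parametric posterior at every normal one. A gamma prior can be given such a tail by mixing it with a fraction $\eta$ of this $\nu$. For any data, doing so multiplies the marginal likelihood by a factor of at least $1-\eta$.

These results have limitations. They are pointwise in $\theta_0$, and they give no rates at fixed distributions outside the model. By contiguity, a slowly varying tail still produces the parametric posterior under departures of order $n^{-1/2}$, so it gives no protection against these. The regularly varying tails of Theorem 6 do respond to such departures, at the price of not merging.

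Condition (A2) also excludes direct observation of the $U_i$, and that case behaves differently. For a dominated atomless family and $n$ distinct direct observations, Antoniak's formula [1] gives $M$ the posterior proportional to $\prod_{i=0}^{n-1}\{M/(M+i)\}\,\nu(dM)$, whatever the observed values are. Then $M$ cannot respond to lack of fit. For the inconsistency that unbounded priors on $M$ can cause under direct observation, see Freedman and Diaconis [9] and Linero [13].
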